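# Learning from *Imperfect* Human Feedback: the Exact Efficiency-Robustness Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous dueling bandits in which the user's utilities are corrupted by an arbitrary and unknown total amount $C$. Cheng, Yao, Liu and Xu (2024) showed that gradient methods can give up efficiency in exchange for robustness. We determine the optimal exchange, over all learners, up to logarithmic factors. Let $d$ be the dimension, $T$ the horizon and $B$ the regret allowed without corruption. For concave utilities and $B\ge\min\{\sqrt d\,T^{3/4},d^{3/2}\sqrt T\}$, the optimal regret stays at $B$ until $C$ is of order $B/d$, and then jumps to $\min\{T,B+\sqrt d\,TC/B\}$. For smooth utilities with a stationary maximizer, the last term becomes $C\sqrt{dT/B}$. If they are also strongly concave, the jump disappears and the frontier is $\min\{T,B+dC^2/B\}$ for all $B\ge d\sqrt T$. For each $B$, one polynomial-time learner attains the whole curve, knowing neither $C$ nor the link function.

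## 1. Introduction

Recommenders and generative models are often trained on human comparisons, which need not reflect true preferences. Cheng et al. (2024) model this as a dueling bandit (Yue and Joachims, 2009) with corrupted utilities, and call the problem Learning from Imperfect Human Feedback (LIHF). Their Theorem 2 gives regret $O(\sqrt d\,T^{1-\alpha}+\sqrt d\,T^\alpha C)$ for concave utilities, unknown $C$ and any $\alpha\in(0,1/4]$. Their Proposition 2 treats strongly concave utilities. The revised version of their paper asks whether such bounds are tight.

**Our Contributions.** They are not, and we find the bounds that are. In the table, $B$ is the regret without corruption, logarithms are omitted, and every entry is capped at $T$.

| Utility | Cheng et al. | This paper (upper and lower bound) |
|---|---|---|
| Concave | $B+dTC/B$ | $B$ if $C\lesssim B/d$, otherwise $B+\sqrt d\,TC/B$ |
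| Also smooth, with $\nabla\mu(a^*)=0$ | $B+dTC/B$ | $B$ if $C\lesssim B/d$, otherwise $B+C\sqrt{dT/B}$ |
| Also strongly concave | $B+dC\sqrt{T/B}$ | $B+dC^2/B$ |

The first row improves their Theorem 2 in three ways.

- Their bound is trivial once $C\ge B/d$. We remove its corruption term on the entire range where it is nontrivial.
- The range of $\alpha$ extends to $(0,1/2]$ in fixed dimension, so clean regret $\sqrt T$ is included.
- Linear regret is postponed from $C\approx B/d$ to $C\approx B/\sqrt d$, and no learner can postpone it further.

We also show that their Proposition 2 fails when the maximizer may lie on the boundary. Some condition like the stationarity in the table is therefore needed.

## 2. Related Work

**Bandits with Unknown Corruption:** In linear bandits, a known budget $C$ allows regret $\tilde O(d\sqrt T+dC)$ (He et al., 2022), even with adversarial rewards (Di and Gu, 2026). For an unknown budget, Bogunovic et al. (2021) and He et al. (2022, Theorem 4.12) show that small clean regret makes a learner vulnerable. The latter force linear regret at $C=O(B/d)$ on a finite action set. Our lower bounds use their masking argument. We add the instances that determine the whole regret curve for concave utilities, and learners that match it on both sides of the threshold.

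**Continuous Dueling Bandits:** Without corruption, Yue and Joachims (2009) obtain regret $T^{3/4}$ for concave utilities, and Kumagai (2017) obtains $\tilde O(\sqrt T)$ under smoothness and strong concavity. Lu et al. (2026) extend these rates to changing losses and obtain $\tilde O(T^{2/3})$ under smoothness alone. The reduction of Ailon et al. (2014) requires a linear link. For unknown corruption and general concave utilities, we know of no bound better than that of Cheng et al.

**Convex Bandits and Combining Learners:** With uncorrupted numerical feedback, Newton methods attain $\tilde O(d^{3/2}\sqrt T)$ regret (Lattimore and György, 2023; Bakhtiari et al., 2026; He and Zhang, 2026). Our subroutine adapts the Gaussian estimators and surrogate of Lattimore and György. Penalizing infeasible samples follows Fokkema et al. (2024), and treating errors proportional to the regret as corruption follows Liu et al. (2024). Our main algorithm hedges between a fast learner and a safe one, an idea found in Even-Dar et al. (2008), Sani et al. (2014) and Cutkosky (2019).

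## 3. The Problem of Learning from Imperfect Human Feedback

**Notation.** We write $\mathbb B$ for the Euclidean unit ball and $\mathcal P_{\mathcal K}$ for projection onto $\mathcal K$. We fix known constants $L,p\ge1$ and $r_0\in(0,1]$. Implicit constants depend only on these, and $\tilde O$ also hides powers of $\log T$, where $T\ge2$.

**Dueling Bandits and Assumptions.** In round $t$ the learner presents $a_t,a_t'\in\mathcal A\subset\mathbb R^d$. The user picks $a_t$ with probability $\sigma(\mu(a_t)-\mu(a_t')+c_t)$. We assume:

1. $\mathcal A$ is compact and convex, with $r_0\mathbb B\subseteq\mathcal A\subseteq\mathbb B$.
2. The utility $\mu$ is concave and $L$-Lipschitz.
3. $\phi:=2\sigma-1$ is odd and nondecreasing, $\phi$ and $\phi'$ are $L$-Lipschitz, and $\phi'(0)\ge1/L$.

Theorem 2 of Cheng et al. lists neither the inner ball nor the increasing link, although the latter is in their Assumption C.3. Our Lemma 2 does not need the inner ball.

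Let $a^*$ maximize $\mu$, and call $f:=\mu(a^*)-\mu$ the *gap*. The class $\mathcal U_p$ consists of the utilities that also satisfy
$$f(y)\le L\big(f(x)+\|x-y\|^p\big)\qquad\text{for all }x,y\in\mathcal A.\tag{1}$$
Thus $\mathcal U_1$ contains every utility allowed by Assumption 2. If $\mu$ is concave and $H$-smooth on $\mathbb R^d$ with $\nabla\mu(a^*)=0$, then $f(y)\le2f(x)+H\|x-y\|^2$, so $\mu\in\mathcal U_2$ for suitable $L$. The class $\mathcal U_{\rm sc}\subset\mathcal U_2$ further requires $f(a)\ge\|a-a^*\|^2/L$, which strong concavity provides.

**Agnostic Corruption.** The adversary chooses $c_t$ after seeing the history and the pair, subject to $\sum_t|c_t|\le C$ almost surely. The learner does not know $C$. We encode the feedback as $\mathcal F_t=+1$ if $a_t'$ wins and $-1$ otherwise. Its conditional mean is
$$\phi\big(f(a_t)-f(a_t')\big)+b_t,\qquad |b_t|\le\min\{2,L|c_t|\}.$$

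**Learning goal.** The dueling regret of Cheng et al. equals
$$\mathrm{Reg}_T=\tfrac12\,\mathbb E\sum_{t=1}^T\big[\phi(f(a_t))+\phi(f(a_t'))\big]\le T.$$
Assumption 3 gives $\phi(x)=\Theta(x)$ on $[0,2L]$. So the regret is within constants of the expected *total gap* of the $2T$ actions. For a given learner and link, $\mathcal R(C)$ denotes the supremum of $\mathrm{Reg}_T$ over the utility class and over adversaries with budget $C$. This function is nondecreasing.

## 4. The Intrinsic Limit of Robustness

**Theorem 1 (Lower Frontier).** *Let $L\ge p2^p$, with $p=2$ in part (b). There is a constant $K\ge1$ such that, for every action set, link and learner, the following hold with $B:=\mathcal R(0)$.*

*(a) On $\mathcal U_p$, for all $C\ge KB/d$,*
$$\mathcal R(C)=\Omega\big(\min\{T,\ B+\sqrt d\,C\,(T/B)^{1/p}\}\big).$$

*(b) On $\mathcal U_{\rm sc}$, for all $C\ge0$, we have $\mathcal R(C)=\Omega(\min\{T,\ B+dC^2/B\})$.*

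The proof, in Appendix A, uses the following form of the masking argument. Sums $\sum_a$ run over the $2T$ actions played.

**Lemma 1 (Masking).** *Let $f_0,f_1$ be gaps, and let $\chi=f_1-f_0-k$ for a constant $k$. Suppose the uncorrupted run on $f_0$ has regret at most $B$ and $\mathbb E\sum_a|\chi(a)|\le C/4$. Then on $f_1$, an adversary with budget $C$ can ensure $\sum_af_0(a)\le K_0B$ with probability at least $1/2$, where $K_0$ is a constant.*

*Proof.* The adversary plays $c_t=\chi(a_t)-\chi(a_t')$ until this would exceed its budget, and zero afterwards. Until then the feedback has its uncorrupted law under $f_0$, so we can couple the two runs. By Markov's inequality, each of the events $\sum_a|\chi(a)|\le C$ and $\sum_af_0(a)\le K_0B$ has probability at least $3/4$ in the uncorrupted run. On the first event the runs coincide. ∎

Against the decoy $f_0=\|a\|^p$, the learner's actions have average norm $O((B/T)^{1/p})$. Hiding the decoy's growth along one random direction costs $B/d$, which explains the threshold. Hiding a slope $\Delta$ in that direction costs a further $\Delta T(B/T)^{1/p}/\sqrt d$ and causes regret $\Delta T$.

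The same lemma shows that strong concavity alone does not help.

**Proposition 1.** *Let $\mathcal A=\mathbb B$ and $\mu_\pm(a)=-\|a\mp2v\|^2$ for a unit vector $v$. Let $c>0$ be a small constant. A learner with uncorrupted regret at most $B\le cT$ on $\mu_+$ has regret $\Omega(T)$ on $\mu_-$ under corruption $O(B)$.*

Both utilities are smooth and strongly concave. For fixed $d$ and $\alpha=1/2$, Proposition 2 of Cheng et al. would give regret $\tilde O(T^{3/4})$ here, so it cannot hold for boundary maximizers. Its proof treats the supremum of a barrier's Hessian as finite.

## 5. The Optimal Efficiency-Robustness Tradeoff

Define $B_p:=\min\{d^{3/2}\sqrt T,\ (d^pT^{1+p/2})^{1/(p+1)}\}$. In particular, $B_1=\min\{d^{3/2}\sqrt T,\sqrt d\,T^{3/4}\}$.

**Theorem 2 (Upper Frontier).** *(a) For every $B\in[B_p,T]$, Algorithm 2 satisfies on $\mathcal U_p$, simultaneously for all $C$,*
$$\mathcal R(C)=\begin{cases}\tilde O(B),&C\le B/d,\\ \tilde O\big(B+\sqrt d\,C\,(T/B)^{1/p}\big),&C>B/d.\end{cases}$$

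*(b) For every $B\in[d\sqrt T,T]$, Algorithm 3 satisfies $\mathcal R(C)=\tilde O(B+dC^2/B)$ on $\mathcal U_{\rm sc}$, simultaneously for all $C$.*

**Corollary 1 (Optimality of the Whole Curve).** *Take any learner whose curve satisfies $\mathcal R(0)\ge B_p$ on $\mathcal U_p$, or $\mathcal R(0)\ge d\sqrt T$ on $\mathcal U_{\rm sc}$. Our algorithm with $B=\min\{T,K\mathcal R(0)\}$ has regret $\tilde O(\mathcal R(C))$ at every $C$.*

*Proof.* The case $B=T$ is trivial. Otherwise, on $\mathcal U_p$ use $\mathcal R(C)\ge\mathcal R(0)$ for $C\le B/d$ and Theorem 1(a) for larger $C$. On $\mathcal U_{\rm sc}$ use Theorem 1(b). ∎

All three algorithms use $\ell=c_0\log T$ for a large constant $c_0$. Each round needs $O(1)$ projections onto $\mathcal A$ and $O(1)$ operations on $d\times d$ matrices. We begin with a fast learner, which is reliable below the threshold.

> **Algorithm 1: Dueling Newton.** Set $\Lambda=d\ell^6$, $s=1/(\Lambda\ell)$, $\eta=d^2\ell/B$, $\theta=\ell^{-3}/2$ and $\bar a_0=0$.
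>
> In block $i=1,2,\dots$, set $\mathcal K=(1-\theta)\bar a_{i-1}+\theta\mathcal A$, $m=\bar a_{i-1}$ and $\Sigma=s^2I$. Repeat $n_i=\lceil(1-\theta)^{-i}\rceil$ times:
> 1. Draw independent $Z,Z'\sim N(0,I)$. Set $X=m+\Sigma^{1/2}Z$ and $X'=m+\Sigma^{1/2}Z'$.
> 2. Present $(\mathcal P_{\mathcal K}X,\mathcal P_{\mathcal K}X')$ and observe $\mathcal F$.
> 3. Set $J=\Lambda(\operatorname{dist}(X,\mathcal K)-\operatorname{dist}(X',\mathcal K))$ and $Y=\mathcal F+J$. Reset $Y=0$ if $|J|>2$ or $\|Z\|^2>d\ell^2$.
> 4. With $M=\frac\eta\Lambda Y(ZZ^\top-I)$, update $m\leftarrow m-\eta Y\Sigma^{1/2}Z$ and $\Sigma\leftarrow\Sigma^{1/2}(I-M)\Sigma^{1/2}$.
>
> Let $\bar a_i$ be the average of the actions $\mathcal P_{\mathcal K}X$ in the block.

**Lemma 2 (Below the Threshold).** *If $d^{3/2}\sqrt T\le B\le T$ and $C\le B/d$, then with probability at least $1-T^{-2}$ the first $T$ duels of Algorithm 1 have total gap at most $B\ell^{16}$. This holds for every compact convex $\mathcal A\subseteq\mathbb B$ containing $0$, even when other duels are interleaved.*

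Above the threshold, Algorithm 1 may settle on a bad action, so we monitor it with gradient estimates. A *probe* at $x\in\mathcal A$ with radius $r$ sets $\check x=(1-r/r_0)x$ and draws a uniform unit vector $u$. It presents the feasible pair $(\check x+ru,\check x)$ and returns $g=(d/r)\mathcal Fu$.

Running gradient descent alongside Algorithm 1 would cost far more than $B$. Instead we compute its iterate $y_t$ without playing it, and move only a small learned fraction $\beta_t$ towards it.

> **Algorithm 2: Guarded Dueling Newton.** Set $r=\ell^{-1}(B/T)^{1/p}$, $V=d\sqrt T/r$, $\omega=\min\{1,\sqrt d\,r\}$, $y_1=0$ and $\beta_1=0$. The *alarm* starts on if $B<d^{3/2}\sqrt T$, and off otherwise.
>
> In step $t$, if the alarm is on, probe at $x_t=y_t$ to get $g_t$. If it is off:
> 1. Advance Algorithm 1 by one duel $(a_t,a_t')$.
> 2. Probe at $x_t=a_t+\beta_t(y_t-a_t)$ to get $g_t$. Set $\zeta_t=\langle g_t,y_t-a_t\rangle$ and $\beta_{t+1}=\mathcal P_{[0,\omega]}(\beta_t-\omega\zeta_t/V)$.
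> 3. Present $(a_t,x_t)$ and observe $\mathcal F_t'$.
> 4. Turn the alarm on permanently if $-\omega\sum_{j\le t}\zeta_j$ or $\sum_{j\le t}\mathcal F_j'$ exceeds $B\ell^{17}$.
>
> In either case, set $y_{t+1}=\mathcal P_{\mathcal A}(y_t-g_t/V)$.

The cap $\omega$ is small enough that corruption changes the cost of monitoring by only $\tilde O(dC)$. It is also large enough that a silent alarm certifies regret $\tilde O(B/\omega+\sqrt d\,C/r)$. These two facts give the two branches of Theorem 2(a).

On $\mathcal U_{\rm sc}$ no monitor is needed.

> **Algorithm 3: Shrinking Probes.** Start at $y_1=0$. In round $t$, probe at $y_t$ with radius $r_t=\ell^{-1}\sqrt{B/(B+t)}$ to get $g_t$. Set $y_{t+1}=\mathcal P_{\mathcal A}\big(y_t-2L^3g_t/(B+t)\big)$.

Appendix B proves Lemma 2 and Theorem 2.

## 6. Conclusion

We have determined the efficiency-robustness frontier of LIHF in $d,T,B$ and $C$, up to logarithms that we did not optimize. It rules out the best-of-both-worlds learner sought by Cheng et al. under arbitrary corruption, even on $\mathcal U_{\rm sc}$. In fixed dimension, clean regret $\tilde O(\sqrt T)$ forces regret $\tilde\Omega(T)$ at $C=T^{3/4}$, whereas a learner tuned to that budget has regret $\tilde O(T^{3/4})$.

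We make no upper-bound claim for $B<B_p$. The smallest feasible $B$ is tied to the dimension dependence of uncorrupted convex bandits, for which see Rajaraman and Han (2026).

## Appendix A. Proofs of Theorem 1 and Proposition 1

For a unit vector $v$, write $a_v=\langle a,v\rangle$. If $v$ is uniform, then $\mathbb E_va_v^2=\|a\|^2/d$. Below, $c>0$ is a sufficiently small constant.

### A.1 Proof of Theorem 1(a)

Set $\Delta=c\min\{1,\sqrt d\,C(T/B)^{1/p}/T\}$. Since $\mathcal R(C)\ge B$, we may assume $B\le cT$, and it suffices to show $\mathcal R(C)=\Omega(\Delta T)$. Define
$$f_0(a)=\|a\|^p,\qquad f_v(a)=\|a-a_vv\|^p+\Delta|a_v-r_0|^p.$$
These functions are convex and $p2^p$-Lipschitz on $\mathbb B$, and vanish at $0$ and $r_0v$ respectively. They satisfy (1) because $(x+y)^p\le2^{p-1}(x^p+y^p)$ for $x,y\ge0$.

Let $\chi_v=f_v-f_0-\Delta r_0^p$, so $\chi_v(0)=0$. Using $1-(1-x)^{p/2}\le px$ on $[0,1]$, we get for $a\ne0$
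$$|\chi_v(a)|\le p\|a\|^{p-2}a_v^2+p2^{p-1}\Delta|a_v|.$$
The uncorrupted run on $f_0$ does not depend on $v$. It has $\mathbb E\sum_a\|a\|^p=O(B)$, and so $\mathbb E\sum_a\|a\|=O(T(B/T)^{1/p})$ by Jensen's inequality. Averaging over $v$ yields a direction with
$$\mathbb E\sum_a|\chi_v(a)|=O\Big(\frac Bd+\frac{\Delta T(B/T)^{1/p}}{\sqrt d}\Big)\le\frac C4,$$
provided $K$ is large and $c$ is small.

Apply Lemma 1 with $f_1=f_v$. With probability at least $1/2$, at most $K_0B(2/r_0)^p\le T$ actions have norm above $r_0/2$. Each of the others has $f_v\ge\Delta(r_0/2)^p$. ∎

### A.2 Proof of Theorem 1(b)

Take $f_0=\|a\|^2$ and $f_v=\|a-\Delta v\|^2$, with $\Delta=c\min\{1,C\sqrt{d/(TB)}\}$. Both are gaps of utilities in $\mathcal U_{\rm sc}$, and $\chi_v:=f_v-f_0-\Delta^2=-2\Delta a_v$. As above, some $v$ has
$$\mathbb E\sum_a|\chi_v(a)|=O\big(\Delta\sqrt{TB/d}\big)\le C/4.$$
Since $f_v\ge\Delta^2/2-f_0$, Lemma 1 gives total gap at least $T\Delta^2-K_0B$ with probability at least $1/2$. Together with $\mathcal R(C)\ge B$, this proves $\mathcal R(C)=\Omega(B+T\Delta^2)$. ∎

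### A.3 Proof of Proposition 1

The gaps are $f_\pm=\|a\mp2v\|^2-1$, and $f_+\ge(2-a_v)^2-1\ge2(1-a_v)$. Hence $\chi:=f_--f_+-8=8(a_v-1)$ satisfies $|\chi|\le4f_+$, and $f_-\ge8-3f_+$. Lemma 1 applies with $C=O(B)$. It gives total gap at least $16T-3K_0B$ with probability at least $1/2$. ∎

## Appendix B. Proofs of Lemma 2 and Theorem 2

Implicit constants in $O(\cdot)$ here do not depend on $c_0$, so $O(1)/\ell$ is as small as we wish. The hypotheses imply $d\le T$. A quantity is *negligible*, written negl, if it is at most $e^{-\ell}\operatorname{poly}(T,\ell)$. "W.h.p." means outside an event of negligible probability. All failure events contribute $O(1)$ to the expected regret.

We write $\mathbb E_t$ for expectation given everything before the learner randomizes the duel in question. By Azuma's inequality, w.h.p. all partial sums of $O(T)$ martingale differences bounded by $k$ are $O(k\ell\sqrt T)$. In particular, w.h.p.,
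$$\sum_t\mathbb E_t|b_t|\le LC+O(\ell\sqrt T).\tag{2}$$

### B.1 A Gaussian Inequality

Put $D=d\ell^4$, so that $\Lambda=D\ell^2$. The next lemma is a variant of the surrogate bound of Lattimore and György (2023).

**Lemma B.1.** *Let $G:\mathbb R^d\to\mathbb R$ be smooth and convex, with $\|\nabla^2G\|\le\operatorname{poly}(T,\ell)$. Let $Z\sim N(0,I)$, $\bar g=\mathbb E\nabla G(Z)$ and $H=\mathbb E\nabla^2G(Z)$. If $\|z\|\le2D$, then*
$$\langle\bar g,z\rangle+\frac{z^\top Hz}{2\Lambda}-2\operatorname{tr}H\le G(z)-\mathbb EG(Z)+\mathrm{negl}.$$

*Proof.* Let $\psi(\lambda)=\mathbb EG((1-\lambda)Z+\lambda z)$. Gaussian integration by parts gives $\psi'(0)=\langle\bar g,z\rangle-\operatorname{tr}H$. Let $\pi_\lambda$ be the density of $N(\lambda z,(1-\lambda)^2I)$, and let $q(w)=(z-w)^\top\nabla^2G(w)(z-w)\ge0$. Then $\psi''(\lambda)=(1-\lambda)^{-2}\int q\pi_\lambda$. By Taylor's formula,
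$$G(z)-\mathbb EG(Z)-\psi'(0)=\int_0^1(1-\lambda)\psi''(\lambda)\,d\lambda\ge\int_0^{2/\Lambda}\!\!\int q\pi_\lambda\,dw\,d\lambda.$$
The set $S=\{w:\|w\|^2\le d\ell^2,\ |\langle w,z\rangle|\le2D\ell\}$ has negligible complement under $\pi_0$. For $w\in S$ and $\lambda\le2/\Lambda$,
$$\log\frac{\pi_\lambda(w)}{\pi_0(w)}\ge-O\big(\lambda\|w\|^2+\lambda|\langle w,z\rangle|+\lambda^2\|z\|^2\big)\ge-O(1/\ell).$$
So $\pi_\lambda\ge\pi_0/2$ on $S$. On $S$ we also have $q(w)\ge\frac12z^\top\nabla^2G(w)z-d\ell^2\operatorname{tr}\nabla^2G(w)$. The double integral is therefore at least
$$\Lambda^{-1}\big(\tfrac12z^\top Hz-d\ell^2\operatorname{tr}H\big)-\mathrm{negl}.$$
The claim follows because $d\ell^2\le\Lambda$. ∎

### B.2 Proof of Lemma 2: Below the Threshold

Put $N=B/d$. Then $N\ge\max\{C,\sqrt{dT},d\}$, $\eta=D/(N\ell^3)$ and $\eta/\Lambda=1/(N\ell^5)$. Since $|Y|\le3$, we always have $\|M\|\le3\ell^{-3}\le1/2$. In particular, $\Sigma$ stays positive definite.

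We first analyze one block, truncated to at most $T$ rounds. Let $x^\circ$ minimize $f$ on $\mathcal K$, and define on $\mathbb R^d$
$$\tilde f(x)=\min_{y\in\mathcal K}\{f(y)-f(x^\circ)+L\|x-y\|\},\qquad h_0=\phi'(0)\tilde f+\Lambda\operatorname{dist}(\cdot,\mathcal K).$$
The function $\tilde f$ is convex, nonnegative and $L$-Lipschitz, and equals $f-f(x^\circ)$ on $\mathcal K$. The function $h_0$ is $2\Lambda$-Lipschitz.

Let $h(x)=\mathbb Eh_0(x+\nu Z)$ with $\nu=1/(2\Lambda\sqrt d\,T)$. Then $h$ is smooth and convex, $h_0\le h\le h_0+1/T$, and $\|\nabla^2h\|\le2\Lambda/\nu$. Moreover,
$$\tilde f(\mathcal P_{\mathcal K}x)\le Lh(x),\qquad\operatorname{dist}(x,\mathcal K)\le h(x)/\Lambda.\tag{3}$$

Set $z_t=\Sigma_t^{-1/2}(x^\circ-m_t)$ and $\bar h_t=\mathbb E_th(X_t)$. Call round $t$ *regular* if $\|z_j\|\le2D$ and $\Sigma_j\preceq2s^2I$ for all $j\le t$. Round 1 is regular, because $\|z_1\|\le2\theta/s=D$. We show by induction that w.h.p. every round is regular. All martingales below are stopped at the first irregular round, so their concentration does not presuppose the conclusion.

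**Step 1: the feedback approximates a difference of $h$.** In a regular round, define
$$\xi=\mathbb E_t[Y\mid Z,Z',c_t]-h(X)+h(X'),\qquad\varepsilon_t=\mathbb E_t|\xi|.$$
Let $\delta=\tilde f(\mathcal P_{\mathcal K}X)-\tilde f(\mathcal P_{\mathcal K}X')$. As functions of $(Z,Z')$, both $J$ and $\delta$ have mean zero, with Lipschitz constants $2\Lambda s$ and $2Ls$. By Gaussian concentration, w.h.p. $|J|\le2$, $|\delta|\le2L/\Lambda$ and $\|Z\|^2\le d\ell^2$.

On this event $Y$ is not reset. Since $|\phi(\delta)-\phi'(0)\delta|\le L\delta^2/2$, we get
$$|\xi|\le|b_t|+L^2|\delta|/\Lambda+L^2\big(\operatorname{dist}(X,\mathcal K)+\operatorname{dist}(X',\mathcal K)\big)+1/T.$$
Here and below, negligible events contribute negligibly to expectations, by Cauchy–Schwarz and Gaussian moment bounds. Thus (3) gives
$$\varepsilon_t\le\mathbb E_t|b_t|+O(\bar h_t/\Lambda+1/T).\tag{4}$$

**Step 2: the potential.** Define
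$$\Phi_t=\tfrac12\|z_t\|^2+2\Lambda\log\det(I+e^\ell\Sigma_t).$$
Then $\Phi_t\ge\frac12\|z_t\|^2$, and $\Phi_1\le D^2/2+2\Lambda d\ell\le D^2$.

Consider a regular round, and write $z=z_t$ and $\Sigma=\Sigma_t$. W.h.p. $|\langle Z,z\rangle|\le2D\ell$, in which case $\|Mz\|=O(\eta\sqrt d)$. Using $(I-M)^{-1}\preceq I+M+2M^2$, we then get
$$\begin{aligned}\|z_{t+1}\|^2&=(z+\eta YZ)^\top(I-M)^{-1}(z+\eta YZ)\\&\le\|z\|^2+2\eta Y\langle Z,z\rangle+z^\top Mz+O(\eta^2d\ell^2).\end{aligned}$$
By concavity, the log-determinant increases by at most $-\operatorname{tr}(WM)$, where $W=\Sigma(\Sigma+e^{-\ell}I)^{-1}\preceq I$. Therefore
$$\Phi_{t+1}-\Phi_t\le\eta YQ+O(\eta^2d\ell^2),$$
where
$$Q=\langle Z,z\rangle+\frac{z^\top(ZZ^\top-I)z}{2\Lambda}-2\operatorname{tr}\big(W(ZZ^\top-I)\big).$$

Apply Lemma B.1 to $G(w)=h(m_t+\Sigma^{1/2}w)$, for which $G(z)\le1/T$ and $\mathbb EG(Z)=\bar h_t$. The variable $Q$ has mean zero and is independent of $X'$. Integration by parts gives
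$$\mathbb E_t[(h(X)-h(X'))Q]=\langle\bar g,z\rangle+\frac{z^\top Hz}{2\Lambda}-2\operatorname{tr}(WH)\le-\bar h_t+\frac2T.$$
For the inequality, note that $0\preceq H\preceq(2\Lambda/\nu)\Sigma$, so $\operatorname{tr}((I-W)H)\le2\Lambda de^{-\ell}/\nu$ is negligible.

Let $\bar Q=Q\,\mathbf 1\{|\langle Z,z\rangle|\le2D\ell,\ \|Z\|^2\le d\ell^2\}$. Then $|\bar Q|=O(D\ell)$, and $\bar Q=Q$ w.h.p. Also
$$\mathbb E_t[Y\bar Q]\le-\bar h_t+O(D\ell\varepsilon_t+1/T).$$
Sum over rounds, apply Azuma's inequality to $Y\bar Q$, and use (2) and (4). W.h.p., for every regular $t$,
$$\Phi_{t+1}+\eta\big(1-O(D\ell/\Lambda)\big)\sum_{j\le t}\bar h_j\le D^2+O(\eta D\ell^2N+\eta^2d\ell^2T)\le2D^2.$$
Since $D\ell/\Lambda=1/\ell$, this yields
$$\|z_{t+1}\|\le2D,\qquad\sum_{j\le t}\bar h_j\le\frac{4D^2}\eta=4B\ell^7,\qquad\sum_{j\le t}\varepsilon_j=O(N\ell).\tag{5}$$
The last bound follows from the second by (2) and (4).

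**Step 3: the covariance.** Write $\Sigma_{t+1}=s^2I-\sum_{j\le t}U_j$, where $U_j=\Sigma_j^{1/2}M_j\Sigma_j^{1/2}$. In a regular round $j$, for every unit vector $v$,
$$\mathbb E_j\big[Y(\langle v,Z\rangle^2-1)\big]=v^\top Hv+\mathbb E_j\big[\xi(\langle v,Z\rangle^2-1)\big]\ge-\ell^2\varepsilon_j-1/T.$$
By (5), it follows that $-\sum_{j\le t}\mathbb E_jU_j\preceq O(s^2/\ell^2)I$.

We use the matrix Freedman inequality (Tropp, 2011). Suppose a symmetric $d\times d$ martingale starts at zero, has increments of norm at most $k$, and has predictable quadratic variation of norm at most $w$. Then its largest eigenvalue ever reaches $x$ with probability at most $d\exp(-x^2/(2w+2kx/3))$.

For $\sum_j(\mathbb E_jU_j-U_j)$ we may take $k=O(s^2\ell^{-3})$. Since $\mathbb E(ZZ^\top-I)^2=(d+1)I$, we may take
$$w=O(s^4dT\eta^2/\Lambda^2)=O(s^4\ell^{-10}).$$
Choosing $x=s^2/2$ shows that w.h.p. $\Sigma_{t+1}\preceq2s^2I$ for every regular $t$. Together with (5), this completes the induction.

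By (3), (5) and Azuma's inequality, w.h.p. the sum of $f-f(x^\circ)$ over the block's actions is at most some $B'=O(B\ell^7)$.

**Step 4: summing the blocks.** In block $i$, convexity gives $f(x^\circ)\le(1-\theta)f(\bar a_{i-1})$. Hence $f(\bar a_i)\le(1-\theta)f(\bar a_{i-1})+B'/n_i$ for each completed block. By induction,
$$f(\bar a_i)\le(1-\theta)^i(L+iB').$$
Because $n_i\le2(1-\theta)^{-i}$, block $i$ has total gap at most $2n_i(1-\theta)f(\bar a_{i-1})+B'=O(iB')$. At most $1+\theta^{-1}\log T=O(\ell^4)$ blocks begin. The total gap is therefore $O(B\ell^{15})\le B\ell^{16}$. ∎

### B.3 Probes under Corruption

**Lemma B.2.** *Let $\mu\in\mathcal U_p$ and $1/(\ell T)\le r\le1/\ell$. Let $x,a\in\mathcal A$ be determined before a probe at $x$. Then both actions of the probe have gap $O(f(x)+r^p)$, and*
$$\mathbb E_t\langle g,x-a\rangle\ge\frac{f(x)}{2L^2}-O\big(f(a)+r^p\big)-\frac{\ell\sqrt d}r\,\|x-a\|\,\mathbb E_t|b_t|.$$

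*Proof.* The first claim follows from (1). For the second, let $v$ be uniform in $\mathbb B$. The divergence theorem (as in Flaxman et al., 2005, and Lu et al., 2026) gives
$$\frac dr\,\mathbb E_u\big[\phi(f(\check x+ru)-f(\check x))\,u\big]=\mathbb E_v\big[w(v)\nabla f(\check x+rv)\big].$$
Here $w(v)=\phi'(f(\check x+rv)-f(\check x))$ lies in $[1/(2L),L]$, because $r\le1/\ell$. By convexity and $f\ge0$, the inner product of this vector with $\check x-\check a$ is at least
$$\mathbb E_v\big[w(v)\big(f(\check x+rv)-f(\check a+rv)\big)\big]\ge\frac{f(\check x)}{2L}-L\,\mathbb E_vf(\check a+rv).$$
By (1), $f(\check x)\ge f(x)/L-O(r^p)$ and $f(\check a+rv)=O(f(a)+r^p)$. Dividing by $1-r/r_0\in[\frac12,1]$ gives the first two terms of the claim.

Corruption adds $(d/r)\mathbb E_t[b_t\langle u,x-a\rangle]$. Although $b_t$ may depend on $u$, we have $|\langle u,x-a\rangle|\le\ell\|x-a\|/\sqrt d$ except with probability $2e^{-\ell^2/2}$. The exceptional event contributes at most $r^p$. ∎

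### B.4 Proof of Theorem 2(a)

We analyze $T$ full steps, with no corruption after the $T$-th duel. This can only increase the total gap. Let $\tau$ be the last step that begins with the alarm off, or $0$ if there is none.

The actions $a_t$ and $a_t'$ have the same conditional law, and $Tr^p\le B$. So by Lemma B.2 it suffices to bound $\sum_{t\le T}f(x_t)$ and $\sum_{t\le\tau}f(a_t)$. Put
$$\mathcal E=\ell^2\big(d\sqrt T+\sqrt d\,C\big)/r.$$

Since $\|g_t\|=d/r$, the standard bound for projected gradient descent gives $\sum_t\langle g_t,y_t-a^*\rangle\le V\le\mathcal E$. Also, $\langle g_t,x_t-y_t\rangle$ equals $(\beta_t-1)\zeta_t$ for $t\le\tau$ and zero afterwards. Apply Lemma B.2 with $a=a^*$, then (2) and Azuma's inequality. W.h.p.,
$$\frac1{2L^2}\sum_{t\le T}f(x_t)\le O(B+\mathcal E)+\sum_{t\le\tau}(\beta_t-1)\zeta_t.\tag{6}$$

**Case 1: $B<d^{3/2}\sqrt T$.** Here $\tau=0$, and $B\ge B_p$ implies $d\sqrt T/r\le\ell B$. So (6) gives regret $\tilde O(B+\sqrt d\,C/r)$. If $C\le B/d$, then $\sqrt d\,C\le d\sqrt T$, and this bound is $\tilde O(B)$.

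From now on let $B\ge d^{3/2}\sqrt T$, so that $\omega V\le B$. We record three inequalities, valid for all $n\le\tau$. Since $|\zeta_t|\le2d/r$, the gradient descent bound for $\beta_t$ against the comparators $0$ and $\omega$ gives
$$\sum_{t\le n}\beta_t\zeta_t\le\min\Big\{0,\ \omega\sum_{t\le n}\zeta_t\Big\}+3B.\tag{7}$$
Next apply Lemma B.2 with $a=a_t$, noting that $\langle g_t,x_t-a_t\rangle=\beta_t\zeta_t$ and $\|x_t-a_t\|\le2\omega$. By (2) and Azuma's inequality, w.h.p.,
$$\frac1{2L^2}\sum_{t\le n}f(x_t)\le\sum_{t\le n}\beta_t\zeta_t+O\Big(\sum_{t\le n}f(a_t)+B+\omega\mathcal E\Big).\tag{8}$$
Finally, w.h.p.,
$$\Big|\sum_{t\le n}\big[\mathcal F_t'-\phi(f(a_t)-f(x_t))\big]\Big|=O(C+\ell\sqrt T).\tag{9}$$

**Case 2: $C\le B/d$.** Here $\omega\mathcal E\le2\ell^2B$. On the event of Lemma 2, $\sum_{t\le\tau}f(a_t)\le B\ell^{16}$. Then (7) and (8) give, for all $n\le\tau$,
$$\frac1{2L^2}\sum_{t\le n}f(x_t)+\max\Big\{0,\ -\omega\sum_{t\le n}\zeta_t\Big\}=O(B\ell^{16}).$$
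By (9) and $\phi(f(a_t)-f(x_t))\le Lf(a_t)$, we also have $\sum_{t\le n}\mathcal F_t'\le O(B\ell^{16})$. Neither statistic reaches $B\ell^{17}$. Hence $\tau=T$, and the regret is $\tilde O(B)$.

**Case 3: $C>B/d$.** The alarm was still off after step $\tau-1$, so
$$-\sum_{t\le\tau}\zeta_t\le\frac{B\ell^{17}}\omega+\frac{2d}r,\qquad\sum_{t\le\tau}\mathcal F_t'\le B\ell^{17}+1.$$
In this case $d\sqrt T\le B/\sqrt d\le\sqrt d\,C$. Using also $1/\omega\le1+1/(\sqrt d\,r)$, inequalities (6) and (7) give
$$\sum_{t\le T}f(x_t)=\tilde O(B+\sqrt d\,C/r).$$
Since $\phi(f(a_t))\le\phi(f(a_t)-f(x_t))+Lf(x_t)$, inequality (9) gives the same bound for $\sum_{t\le\tau}f(a_t)$. Substituting $r$ completes the proof. ∎

### B.5 Proof of Theorem 2(b)

Let $\Delta_t=\|y_t-a^*\|$, $S_t=(B+t-1)\Delta_t^2$ and $\bar S=\ell^7(B+dC^2/B)$. Then $S_1\le B\le\bar S$. Because projection is nonexpansive,
$$S_{t+1}\le S_t+\Delta_t^2-4L^3\langle g_t,y_t-a^*\rangle+O(d^2\ell^2/B).$$
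Lemma B.2 and $f(y_t)\ge\Delta_t^2/L$ give
$$4L^3\,\mathbb E_t\langle g_t,y_t-a^*\rangle\ge2\Delta_t^2-O(r_t^2)-O\big(\ell\sqrt d\,\Delta_t/r_t\big)\,\mathbb E_t|b_t|.$$

While $S_t\le\bar S$, we have $\Delta_t/r_t\le\ell\sqrt{2\bar S/B}$. Also $|\langle g_t,y_t-a^*\rangle|\le d\Delta_t/r_t$. Apply Azuma's inequality to the process stopped when $S_t$ first exceeds $\bar S$. Use (2), $\sum_tr_t^2\le B$ and $d\sqrt T\le B$. W.h.p., whenever $S_1,\dots,S_t\le\bar S$,
$$S_{t+1}+\sum_{j\le t}\Delta_j^2\le O(B\ell^2)+O\Big(\ell^3\sqrt{\bar S/B}\,\big(\sqrt d\,C+B\big)\Big)=O(\bar S/\sqrt\ell)\le\bar S.$$
By induction, $\sum_{t\le T}\Delta_t^2\le\bar S$. Finally, (1) gives $f(y_t)\le L\Delta_t^2$. By Lemma B.2, the total gap is $O(\bar S+B)=\tilde O(B+dC^2/B)$. ∎
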